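# History Stacks of Optimal Order for Image-based Depth Estimation with Known Velocities and Bounded Image Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two history stack observers are developed for the perspective dynamical system (PDS) of a static feature point. The camera velocities are assumed exact, the depth lies between known positive bounds, and the image measurements and their noise are bounded. For every camera motion and at every frame, the stack reproduces the set of feature positions consistent with all past frames, up to a relative relaxation $\eta$ of the noise and depth bounds. If the noise bound is known, $O(\eta^{-1})$ stored frames suffice, and the inverse depth error is at most $1+O(\eta)$ times the local minimax error of estimators with unlimited memory. If it is unknown, $O(\eta^{-3/2})$ frames suffice and the factor is $2+O(\eta)$. These sizes do not depend on elapsed time, noise level or excitation. In the worst case over motions and noise levels, both are optimal up to constant factors for reproducing the consistent set.

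## I. Introduction

A single image fixes the direction of a feature point but not its depth. Recovering the depth with a moving camera is the basic case of Structure from Motion, and its online version is a state estimation problem for a PDS. A continuous observer for the PDS is given in [1], an immersion and invariance design in [2], a locally exponentially convergent observer in [3], and a globally exponentially convergent one in [4]. These designs need the camera motion to remain exciting.

Concurrent learning (CL) [5] replaces persistence of excitation (PE) with a history stack of recorded data. Rotithor, Trombetta, Kamalapurkar and Dani [6] apply CL to the PDS and prove uniform ultimate boundedness under finite excitation. For their reduced order observer with stack size $M$, the ultimate bound is

$$\frac{\bar K\bar\sigma(M-1)\bar\chi}{\bar K\sigma_1-L_g}.$$

Here $\bar K$ is a gain, $L_g$ is a Lipschitz constant, $\sigma_1\le(M-1)\bar\sigma$ measures the stored excitation, and $\bar\chi$ bounds the change in inverse depth since the data were recorded. This bound is at least $\bar\chi$ for every gain and stack size, even for exact data. The optimal stack size is left open in [6]. For exact data, exponential convergence without PE is obtained by integral CL in [7] and by parameter estimation-based observers in [8], [9]. Those convergence results do not compare the error under noise with the least error possible.

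Under bounded noise, the worst-case optimal estimate is the center of the set of values consistent with the data [10]. Without a noise bound, one can minimize the largest reprojection error [11]. Both methods use all past frames. A recursive approximation for linear regression that retains only binding constraints is studied in [12]. For a planar viewing geometry, two well-chosen views are shown in [13] to be within a constant factor of all views. The triangulation coreset of [14] gives a nearly optimal point, but scans all views repeatedly. For linear functions on $\mathbb R^N$, an $\eta$-kernel [15] can be maintained in one pass [16], [17], with memory $O(\eta^{-(N-1)/2}\log(1/\eta))$ in [18]. Kernels do not apply directly to reprojection errors, whose denominators change from frame to frame.

In this paper, the order of the stack size needed to reproduce the consistent set is determined. It is $\eta^{-1}$ for a known noise bound and $\eta^{-3/2}$ for an unknown one, assuming exact velocities, known depth bounds and a bounded image. The resulting error bounds hold at every frame, contain no term in $\bar\chi$, and need no gain condition or image derivative.

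Several tools are borrowed. The reduction to a constant parameter is that of [9]. The selection rule is a version for smooth functions of the nearest-point constructions in [19], [16]. Doubling epochs come from [16], and the compression of old epochs is in the spirit of [17]. The lower bounds use cap packings as in [19] and the Borsuk–Ulam theorem as in [20].

## II. Camera Motion and Measurement Model

Let $\bar m=[X\ Y\ Z]^T$ be the position of a static feature in the camera frame, so that $\dot{\bar m}=-\omega\times\bar m-v$. With $s=[x\ y]^T=[X/Z\ \ Y/Z]^T$ and $\chi=1/Z$, this is the PDS

$$\dot s=f_m(s,\omega)+\Omega^T\chi,\qquad \dot\chi=v_Z\chi^2+(y\omega_X-x\omega_Y)\chi ,$$

where $f_m$ is the rotational image flow and $\Omega=[xv_Z-v_X\ \ \ yv_Z-v_Y]$. Frames arrive at arbitrary times $t_0<t_1<\cdots$.

**Assumption 1.** The velocities $v,\omega$ are continuous and known exactly.

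**Assumption 2.** Positive lower and upper depth bounds are known. The unit of length is chosen so that $\underline Z\le Z(t_j)\le1$, with $0<\underline Z<1$.

**Assumption 3.** The measurements $\bar s_j=[\bar x_j\ \bar y_j]^T$ satisfy $\|\bar s_j\|_\infty\le s_{\max}$ and $\|\bar s_j-s(t_j)\|_\infty\le\bar d\le1$, where $s_{\max}>0$ is known.

Data satisfying these assumptions are called *admissible*. Throughout, $0<\eta\le1/4$ and $\kappa=2/\underline Z$. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $\underline Z$ and $s_{\max}$.

**Remark 1.** Two-sided bounds on $\chi$ are also used in [6, Remark 1]. There, $s$ is exact and only its numerical derivative has an error. That setting corresponds to $\bar d=0$ here.

Define the dynamic extension

$$\dot R=-[\omega]_\times R,\qquad \dot T=-\omega\times T-v,\qquad T(t_0)=0,$$

where $R(t_0)$ is a rotation whose third column is parallel to $[\bar s_0^T\ 1]^T$. Then $\bar m(t)=R(t)\theta^*+T(t)$ for a constant $\theta^*$.

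A candidate $\theta\in\mathbb R^3$ has coordinates $[X_j\ Y_j\ Z_j]^T=R(t_j)\theta+T(t_j)$, image $s_j(\theta)$ and inverse depth $\chi_j(\theta)$. Let

$$
\begin{aligned}
J_k(\theta)&=\max_{j\le k}\|s_j(\theta)-\bar s_j\|_\infty,\\
\mathcal D_k^\eta&=\{\theta:(1-\eta)\underline Z\le Z_j(\theta)\le1+\eta\ \text{ for all }j\le k\},\\
\mathcal C_k^\eta(d)&=\{\theta\in\mathcal D_k^\eta:J_k(\theta)\le(1+\eta)d\}.
\end{aligned}
$$

These sets are convex. The set $\mathcal C_k^0(\bar d)$ consists of exactly the features that could have produced the data. For $d\le1$, $\mathcal C_k^0(d)$ lies in $Q=[-q,q]^3$, where $q=2s_{\max}+3$.

**Definition 1.** The *local minimax error* is

$$\mathcal E_k=\tfrac12\max\Big\{|\chi_k(\theta)-\chi_k(\theta')|:\ \theta,\theta'\in\mathcal C_k^\eta(\bar d),\ \max_{j\le k}\|s_j(\theta)-s_j(\theta')\|_\infty\le2\bar d\Big\}.$$

Two such features can produce identical measurements under noise of size $\bar d$. Hence, for the given motion, no estimator can guarantee an error below $\mathcal E_k$ for all features in $\mathcal C_k^\eta(\bar d)$, whatever its memory.

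**Definition 2.** The *parallax* $\sigma_k$ is the largest sine of the angle between two of the lines of sight $R(t_j)^T\bar m(t_j)$, $j\le k$.

**Problem Definition.** Using as few stored frames as possible, it is desired to reproduce $\mathcal C_k^0(\bar d)$ up to the relaxation $\eta$, and to compute an estimate $\hat\chi_k$ whose error $z_k=\chi(t_k)-\hat\chi_k$ is comparable to $\mathcal E_k$.

## III. History Stack Observers

Frame $j$ supplies two depth inequalities, $\underline Z\le Z_j(\theta)\le1$, and four affine *residuals*

$$r(\theta)=\pm(X_j-\bar x_jZ_j),\qquad r(\theta)=\pm(Y_j-\bar y_jZ_j).$$

A history stack holds some of these, each with its frame and a bounded number of auxiliary reals. Let $\hat{\mathcal D}_k$ be the set of points of $Q$ satisfying the stored depth inequalities, and let

$$\hat{\mathcal C}_k(d)=\{\theta\in\hat{\mathcal D}_k:\ r(\theta)\le d\,Z_j(\theta)\ \text{for every stored residual }r\text{ of any frame }j\}.$$

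**Definition 3.** The stack is *$\eta$-accurate at level $d$* if

$$\mathcal C_k^0(d)\subseteq\hat{\mathcal C}_k(d)\subseteq\mathcal C_k^\eta(d).\tag{1}$$

*Observer I* knows $\bar d$. Its estimate $\hat\chi_k$ is the midpoint of the interval $\chi_k(\hat{\mathcal C}_k(\bar d))$, which is found by two linear programs.

*Observer II* does not know $\bar d$. It finds the least $d\ge0$ for which $\hat{\mathcal C}_k(d)$ is nonempty, takes a point $\hat\theta_k$ of that set, and returns $\hat\chi_k=\chi_k(\hat\theta_k)$.

Both stacks are updated deterministically, in one pass, as described in Section VII.

## IV. Error Analysis for a Known Noise Bound

**Theorem 1.** *Let Assumptions 1–3 hold with a known $\bar d>0$. The stack of Observer I has $O(\eta^{-1})$ entries and is $\eta$-accurate at level $\bar d$ at every frame. Further,*

$$|z_k|\le(1+\kappa^2\eta)\,\mathcal E_k,\tag{2}$$

*and, whenever $\sigma_k>0$,*

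$$|z_k|\le\frac{11\,\bar d}{\underline Z^2\sigma_k}.\tag{3}$$

*Proof.* See Appendix A. ∎

**Remark 2.** The parallax is nondecreasing, so the bound (3) never grows after excitation stops. With room for $M\ge C$ entries, the factor in (2) is $1+O(1/M)$.

## V. Error Analysis for an Unknown Noise Bound

**Theorem 2.** *Let Assumptions 1–3 hold with an unknown $\bar d\in[0,1]$. The stack of Observer II has $O(\eta^{-3/2})$ entries. At every frame, it is $\eta$-accurate at all levels $d\in[0,1]$ simultaneously. Further,*

$$\hat\chi_k\in\chi_k\big(\mathcal C_k^\eta(\bar d)\big),\tag{4}$$

*the error satisfies $|z_k|\le2(1+\kappa^2\eta)\mathcal E_k$, and (3) holds whenever $\sigma_k>0$.*

*Proof.* See Appendix B. ∎

**Remark 3.** The derivative of $R^T\bar m$ is $-R^Tv$, so the line of sight turns exactly when $\Omega\ne0$. A complete stack in the sense of [6] contains an instant with $\Omega\neq0$. A frame at that instant and any sufficiently close frame give $\sigma_k>0$. With the exact measurements of [6], the error of Observer II is zero from then on.

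**Remark 4.** Applying (1) at the least feasible level gives $J_k(\hat\theta_k)\le(1+\eta)\min_{\mathcal D_k^0}J_k$. Thus Observer II approximates the depth-constrained version of the triangulation problem of [11] in one pass.

## VI. Lower Bounds on the Stack Size

An observer is called *recursive* if its future outputs depend on past measurements only through its state.

**Theorem 3.** *There is $c>0$ such that the following holds for $0<\eta\le c$. In the known case, let $0<\bar d\le c\eta$ and $n=\lceil c\eta^{-1}\rceil$. In the unknown case, let $n=\lceil c\eta^{-3/2}\rceil$.*

*(a) There are admissible data with $n$ frames for which every $\eta$-accurate stack holds a residual of each frame. Accuracy is required at level $\bar d$ in the known case and at all levels in the unknown case.*

*(b) Suppose a deterministic recursive observer guarantees (2) in the known case, or (4) in the unknown case, for all admissible data. Then, for some fixed motion, its state after $n$ frames takes at least $2^n$ values. If that state lies in $\mathbb R^M$ and depends continuously on the measurements, then $M\ge n$.*

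*Proof.* See Appendix C. ∎

**Remark 5.** Part (a) is the converse of Theorems 1 and 2. The best accuracy that $M$ entries can guarantee, uniformly over motions and noise levels, is of order $M^{-1}$ in the known case and $M^{-2/3}$ in the unknown case. Part (b) shows that a continuous observer of fixed order cannot attain (2) or (4) uniformly for arbitrarily small $\eta$.

## VII. History Stack Update

Suppose functions are offered one at a time and only some are stored. The *loss* at a point is the maximum of all offered functions minus the maximum of the stored ones. If the stored functions are thinned again, the losses add.

The basic device is a *selector* on $[-1,1]^N$, $N\le3$, with weights $\lambda_i>0$ and tolerance $\varepsilon$. Take a product grid in $[-2,2]^N$ with spacing $h_i=\sqrt{\varepsilon/(18\lambda_i)}$ in coordinate $i$. For each grid point $\zeta$, store the earliest offered function that maximizes

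$$\Phi_\zeta(f)=\min_{w\in[-1,1]^N}\Big(f(w)+3\sum_i\lambda_i(w_i-\zeta_i)^2\Big).$$

As parallax accumulates, the selectors must be rescaled. Let $\theta_\perp=(\theta_1,\theta_2)$ and write each residual as

$$r(\theta)=\alpha^T\theta_\perp+\ell(\theta_3),\qquad \ell(\theta_3)=a\theta_3+b.$$

The stream is divided into *epochs* according to the slope $a$. Let $\varepsilon=2^{-L}$ be comparable to a sufficiently small constant multiple of $\eta$.

**Algorithm 1 (History stack update).** Start in epoch $p=0$ with $o_0=0$. Set $A_0=\bar d$ for Observer I and $A_0=0$ for Observer II. For each frame, offer its depth inequalities to the depth stack. Then process each residual as follows.

1. If $|a|>2A_p$, call the residual a *pivot* and start a new epoch:
   - Close the active stack as *batch* $p$, and increase $p$ by one.
   - Set $A_p=|a|$, and let $o_p$ be the point of $[-q,q]$ nearest to $-b/a$.
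   - Compress each batch $i$ of age $m=p-i\le L$ with tolerance $\varepsilon/m^2$.
   - Move the batch of age $L+1$, if there is one, to an archive.
   - Open an empty active stack.
2. Offer the residual to the active and permanent stacks.

The individual stacks are specified in the Appendix. By construction, $A_{i+1}>2A_i$, and every residual from an epoch up to $i$ has $|a|\le2A_i$.

## VIII. Conclusion

Under Assumptions 1–3, the stack size needed to reproduce the consistent set to accuracy $\eta$ is of order $\eta^{-1}$ for a known noise bound and $\eta^{-3/2}$ for an unknown one. The corresponding observers are within factors $1+O(\eta)$ and $2+O(\eta)$ of the local minimax error for every camera motion. The analysis assumes exact real arithmetic and does not cover velocity errors or outliers. The constants have not been optimized, and no simulations or experiments are reported.

## Appendix

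**Lemma 1.** *For $\theta,\theta'\in\mathcal C_k^\eta(\bar d)$,*

$$\sigma_k\|\theta-\theta^*\|\le8\bar d,\qquad |\chi_k(\theta)-\chi_k(\theta')|\le2(1+\kappa^2\eta)\mathcal E_k .$$

*Proof.* Each line of sight passes through $\theta^*$. The distance from $\theta$ to the $j$th line is at most

$$Z_j(\theta)\|s_j(\theta)-s(t_j)\|\le\sqrt2(1+\eta)(2+\eta)\bar d\le4\bar d.$$

The sine of the angle between two lines is at most the sum of the sines of their angles with $\theta-\theta^*$. This gives the first bound.

For the second, let $\theta''=(\theta'+\kappa\eta\theta)/(1+\kappa\eta)$, which lies in $\mathcal C_k^\eta(\bar d)$ by convexity. If $F$ is an affine function divided by $Z_j$, then

$$F(\theta'')-F(\theta)=\frac{F(\theta')-F(\theta)}{1+\kappa\eta Z_j(\theta)/Z_j(\theta')}.$$

The denominator lies in $[1+\eta,\,1+\kappa^2\eta]$. Taking $F=s_j$ shows that the images of $\theta$ and $\theta''$ differ by at most $2\bar d$, so $|\chi_k(\theta'')-\chi_k(\theta)|\le2\mathcal E_k$. Taking $F=\chi_k$ completes the proof. ∎

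**Lemma 2.** *Suppose the offered functions are $C^2$, with $|\partial_if|\le\lambda_i$ and $|\partial_i\partial_jf|\le\sqrt{\lambda_i\lambda_j}$. Then the selector has loss at most $\varepsilon$ on $[-1,1]^N$ and holds $O\big(\prod_i(1+\sqrt{\lambda_i/\varepsilon})\big)$ functions.*

*Proof.* The size is at most that of the grid. Fix an offered $f$ and a point $w$. Choose $\zeta$ with $|\zeta_i-w_i-\partial_if(w)/(6\lambda_i)|\le h_i$. Let $P$ be the quadratic term in $\Phi_\zeta$, and let $G=f+P$.

By Cauchy–Schwarz, $\nabla^2f\succeq-3\,\mathrm{diag}(\lambda)$, so $\nabla^2G\succeq3\,\mathrm{diag}(\lambda)$. Since $|\partial_iG(w)|\le6\lambda_ih_i$,

$$\Phi_\zeta(f)\ge G(w)-6\sum_i\lambda_ih_i^2\ge f(w)+P(w)-\varepsilon.$$

The function $f'$ stored for $\zeta$ satisfies $f'(w)+P(w)\ge\Phi_\zeta(f')\ge\Phi_\zeta(f)$. Hence $f'(w)\ge f(w)-\varepsilon$. ∎

The next lemma gives a loss that shrinks near a point or a line, without increasing the order of the memory.

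**Lemma 3.** *Let the offered functions on $[-1,1]^3$ be smooth, with all partial derivatives of order at most three bounded by one. Consider either of two cases:*

- *Point case: $\xi=w$, and the first and second derivatives involving $w_3$ are bounded by a given $\lambda\in(0,1]$.*
- *Line case: $\xi=(w_1,w_2)$ and $\lambda=1$.*

*Let $f_0$ be the restriction of $f$ to $\xi=0$, let $\beta(f)$ be its $C^2$ norm (its absolute value in the point case), and let $B$ be the largest $\beta(f)$ so far. For $0<\varepsilon\le1/2$, a stack of size*

$$O\big(\lambda^{1/4}\varepsilon^{-3/2}+\varepsilon^{-1}\log^2(1/\varepsilon)\big)$$

*can be maintained with loss $O(\varepsilon(\|\xi\|_\infty+B))$ at every $w$.*

*Proof.* Assume that $\varepsilon$ is a power of two. Integrating $\nabla_\xi f$ along rays gives $f=f_0+\xi^T\phi(w)$, where $\phi$ has bounded $C^2$ norm. Let $\bar B$ be $B$ rounded up to a power of two, with $\bar B=0$ if $B=0$. Split the cube into the *core* $\|\xi\|_\infty\le\bar B$ and the *shells* $E/2<\|\xi\|_\infty\le E$, where $E\in(\bar B,1]$ is a power of two.

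*Box selectors.* Let $0<E\le 1$ and $E\ge B$. On $\|\xi\|_\infty\le E$, replace $\xi$ by the variable $\xi/E$. The first and second derivatives of $f/E$ are then $O(1)$, and those involving the third variable are $O(\lambda)$. Lemma 2 gives loss $\varepsilon E$ in $f$ with

$$O\big(\varepsilon^{-1}+\lambda^{1/2}\varepsilon^{-3/2}\big)\tag{5}$$

entries.

*Shells.* On shell $E$, assign $f$ to the class $\gamma$, the least power of two that is at least $\max\{E,\beta(f)/E,\varepsilon\}$. Each pair $(E,\gamma)$ has its own selectors. Write $\xi=E\tau u$, with $\tau\in[1/2,1]$ and $u$ on one of the at most six faces of $\|u\|_\infty=1$. Then

$$\frac f{\|\xi\|_\infty}=u^T\phi(w)+\frac{f_0}{E\tau}.\tag{6}$$

On each face this is a function of $\tau$ and two other variables. Its first and second derivatives are $O(1)$, and those involving $\tau$ are $O(\gamma)$. Lemma 2 gives loss $\varepsilon\|\xi\|_\infty$ in $f$, with size (5) and $\gamma$ in place of $\lambda$.

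If $\gamma>\varepsilon$, use these selectors when $\gamma\le\lambda$ and a box selector otherwise. The size is then $O(\varepsilon^{-1}+(\gamma\lambda)^{1/4}\varepsilon^{-3/2})$.

If $\gamma=\varepsilon$, then (6) differs by $O(\varepsilon)$ from $u^T\phi|_{\xi=0}$. Select according to this function, which has two variables and does not depend on $E$. This takes $O(\varepsilon^{-1})$ entries. In every case the loss on the shell is at most $C\varepsilon\|\xi\|_\infty$.

*Size.* On shells with $B/\varepsilon\le E\le\varepsilon$, every function so far has class $\varepsilon$. Their selectors are identical and are stored once. When $B$ increases, a surviving shell that leaves this range receives a copy before the new function is inserted.

There are $O(\log(1/\varepsilon))$ other shells, each with $O(\log(1/\varepsilon))$ classes. A nonempty class $\gamma>\varepsilon$ has $\gamma<2\max\{E,B/E\}$. The sum of $\gamma^{1/4}$ over all such pairs is therefore at most

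$$C\sum_{\bar B<E\le1}\big(E^{1/4}+(B/E)^{1/4}\big)=O(1).$$

This gives the stated size for the shells.

*Core.* If $B=0$, all functions vanish on the core. Otherwise use a box selector with $E=\bar B$, whose size (5) is within the stated bound. When $\bar B$ increases, initialize the new core selector with all stored functions, and discard the old core and the absorbed shells.

Suppose the old core had loss at most $C_0\varepsilon\bar B_{\rm old}$. Since $\bar B_{\rm old}\le\bar B/2$, the new core has loss at most $(\max\{C,C_0/2\}+1)\varepsilon\bar B$. The choice $C_0=\max\{C+1,2\}$ closes the induction. ∎

**The depth stack.** Divide an affine inequality $g\le0$ by $\|\nabla g\|_\infty$. It becomes $\pm\theta_i+\tilde g\le0$, where $\tilde g$ is affine in the other two coordinates with slopes at most one. The sign and index define six *types*, with ties broken by a fixed rule.

For each type of depth inequality, apply Lemma 2 to $\tilde g$ on $[-q,q]^2$ with tolerance $\eta\underline Z$. The original gradients are unit vectors, so $O(1/\eta)$ entries give

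$$\mathcal D_k^0\cap Q\subseteq\hat{\mathcal D}_k\subseteq\mathcal D_k^\eta.\tag{7}$$

Both observers use this stack. They store only original inequalities and residuals, so the first inclusion in (1) always holds.

**Bounds on the residuals.** Since $\|T(t_j)\|\le2q$, all residuals have bounded coefficients. Let $V(\theta)=C_1\max|r(\theta)|$, with the maximum over all residuals up to the current frame $k$. For a suitable constant $C_1\ge q$ and all $\theta\in Q$,

$$\|\theta_\perp\|_\infty\le V,\qquad|\ell(\theta_3)|\le V,\qquad A_i|\theta_3-o_i|\le V,\qquad|\ell(o_i)|\le V.\tag{8}$$

The last two bounds hold for $1\le i\le p$, with $\ell$ from any epoch up to $i$.

To verify (8), note that the choice of $R(t_0)$ bounds $\|\theta_\perp\|$ by $\sqrt2$ times the largest residual of frame $0$. The second bound follows from $\ell=r-\alpha^T\theta_\perp$. The third follows because the pivot of epoch $i$ satisfies $A_i|\theta_3-o_i|\le|\ell(\theta_3)|$. The fourth follows from $|a|\le2A_i$. The first and third bounds use only frame $0$ and that pivot.

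### A. Proof of Theorem 1

The stack always holds all residuals of frame $0$ and of the frame of the current pivot. Let $\theta\in\hat{\mathcal C}_k(\bar d)$. By (7), these residuals are at most $2\bar d$ in absolute value at $\theta$. Hence $\|\theta_\perp\|_\infty$ and $A_p|\theta_3-o_p|$ are at most $2C_1\bar d$.

The true feature satisfies $A_i|\theta^*_3-o_i|\le2C_1\bar d$ for every $i\le p$. For epoch $0$, these bounds follow from $A_0=\bar d$ and $C_1\ge q$. Since $A_i\le A_p$, the triangle inequality through $\theta_3^*$ gives

$$\|\theta_\perp\|_\infty\le\rho,\qquad A_i|\theta_3-o_i|\le\rho\quad(0\le i\le p),\qquad\rho=6C_1\bar d.\tag{9}$$

It therefore suffices to control the loss at points satisfying (9).

Each function $g=r-\bar dZ_j$ has $1\le\|\nabla g\|\le C$. Normalize it and assign a type as in the depth stack. For each of the types $\pm\theta_3$, a permanent selector on $\|\theta_\perp\|_\infty\le\rho$ has loss $\varepsilon\rho$ and size $O(1/\varepsilon)$.

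Consider the type $\theta_1+\tilde g(\theta_2,\theta_3)$. The other three are treated identically. A function from epoch $i$ has $|\partial_3\tilde g|\le\sqrt3(2A_i+\bar d)\le6A_i$. During epoch $i+m$, use the coordinates

$$w=\big(\theta_2,\ A_{i+m}(\theta_3-o_{i+m})\big)/\rho.$$

By (9), $w\in[-1,1]^2$. The function $\tilde g/\rho$ satisfies Lemma 2 with weights $(1,\,6\cdot2^{-m})$.

The active stack is this selector with $m=0$ and tolerance $\varepsilon$. Compression at age $m\ge1$ passes the batch through this selector with tolerance $\varepsilon/m^2$. The total size is at most

$$\frac C\varepsilon+C\sum_{m=1}^L\Big(1+\frac m{\sqrt\varepsilon}\Big)\Big(1+\frac{m2^{-m/2}}{\sqrt\varepsilon}\Big)=O\Big(\frac1\varepsilon+\frac{L^2}{\sqrt\varepsilon}\Big)=O\Big(\frac1\varepsilon\Big).$$

At age $L+1$, the function $\tilde g$ differs from $\tilde g(\theta_2,o_{i+L+1})$ by at most $3\varepsilon\rho$ at points satisfying (9). Offer this one-variable surrogate to the archive. The archive is a selector on $|\theta_2|\le\rho$ with loss $\varepsilon\rho$ and size $O(\varepsilon^{-1/2})$. It is never rebuilt, and it keeps the original residual with each surrogate.

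The total loss at $\theta$ is at most $\varepsilon\rho(1+\sum_m m^{-2}+7)=O(\varepsilon\bar d)$. All stored functions $g$ are nonpositive at $\theta$. Hence every past residual satisfies

$$r(\theta)-\bar dZ_j(\theta)\le C\varepsilon\bar d\le\eta\bar dZ_j(\theta),$$

by (7) and the choice of $\varepsilon$. This proves (1).

The interval $\chi_k(\hat{\mathcal C}_k(\bar d))$ contains $\chi(t_k)$. By Lemma 1, its half-length is at most $(1+\kappa^2\eta)\mathcal E_k$, which gives (2). Its midpoint equals $\chi_k(\theta)$ for some $\theta\in\mathcal C_k^\eta(\bar d)$. Thus

$$|z_k|\le\frac{\|\theta-\theta^*\|}{(1-\eta)\underline Z^2},$$

and Lemma 1 gives (3). ∎

### B. Proof of Theorem 2

Fix a smooth, compactly supported function $\varphi$ with $\varphi(Z)=1/Z$ on $[\underline Z/2,2]$. To a residual $r$ of frame $j$, associate $f=r\,\varphi(Z_j)$. On $\mathcal D_k^\eta$, the maximum of these functions is $J_k$. It is shown below that the stack has loss $O(\varepsilon V(\theta))$ at every $\theta\in Q$.

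Fix such a $\theta$ and write $V=V(\theta)$. The construction does not depend on $\theta$.

*Permanent stack.* Offer every $f$, divided by a suitable constant, to the line case of Lemma 3 with $w=\theta/q$. By (8), $\beta(f)\le C(|a|+|b|)\le C'(|a|+V)$. At any time during epoch $i$, this stack therefore has loss

$$O(\varepsilon(V+A_i)).\tag{10}$$

*Local stacks.* For an epoch $e\ge1$ and a scale $0<A\le A_e$, define $\mathcal L(e,A,\varepsilon')$ as follows. It receives residuals from epochs up to $e$ with $|a|\le2A$, and ignores those with $|\ell(o_e)|>A$. In the coordinates $w=(\theta_1,\theta_2,A_e(\theta_3-o_e))/A$,

$$\frac rA=\alpha^T(w_1,w_2)+\frac a{A_e}w_3+\frac{\ell(o_e)}A .$$

The slopes of $Z_j$ are at most $A\le C$ in $w_1,w_2$, and at most $A/A_e$ in $w_3$. Thus $f/(CA)$ satisfies the point case of Lemma 3 with $\lambda=A/A_e$. Apply that lemma with tolerance $\varepsilon'$.

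If $V\le A$, then (8) shows that nothing was ignored, that $\|w\|_\infty\le V/A\le1$, and that $B=O(V/A)$. Consequently,

$$\mathcal L(e,A,\varepsilon')\ \text{ has loss }O(\varepsilon'V)\text{ in }f\text{ whenever }V\le A.\tag{11}$$

*Batches.* The active stack of epoch $i\ge1$ is $\mathcal L(i,A_i,\varepsilon)$. It is empty in epoch $0$. When epoch $i$ ends, batch $i$ consists of its active stack together with a copy of the permanent stack, taken before the new pivot is inserted.

Compression at age $m$ passes the batch through $\mathcal L(i+m,A_{i+1},\varepsilon/m^2)$, for which $\lambda\le2^{1-m}$. If $V\le A_{i+1}$, then by (11) all compressions of batch $i$ together lose $O(\varepsilon V)$.

*Archives.* During epoch $e$, one archive is open for each $\zeta\in\varepsilon\mathbb Z$ with $|\zeta-o_e|\le2\varepsilon$, so there are at most five. At the start of an epoch, archives that fail this condition are deleted and missing ones are opened empty.

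Batch $i$ is then retired if $e=i+L+1$. Each of its functions is offered to every open archive through the surrogate

$$\tilde f(\theta_\perp)=r(\theta_\perp,o_e)\,\varphi\big(Z_j(\theta_\perp,\zeta)\big).$$

An archive applies the line case of Lemma 3 to $\tilde f/C$, with $w=\theta/q$, and keeps the original residuals.

Since $|a|\le A_{i+1}\le\varepsilon A_e$, (8) gives $|r(\theta)-r(\theta_\perp,o_e)|\le\varepsilon V$ and $\beta(\tilde f)=O(V)$. If $|\theta_3-\zeta|\le\varepsilon$, then $|f-\tilde f|=O(\varepsilon V)$ at $\theta$ for every function ever offered to archive $\zeta$. That archive therefore has loss $O(\varepsilon V)$ in $f$.

Now suppose $V\le A_{i+1}$. By (8), $|\theta_3-o_{e'}|\le\varepsilon$ for every epoch $e'$ from $i+L+1$ to the present. The archive with $\zeta$ nearest to $\theta_3$ was thus open when batch $i$ retired and has not been deleted since. It follows that

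$$\text{compression and retirement of batch }i\text{ lose }O(\varepsilon V)\text{ whenever }V\le A_{i+1}.\tag{12}$$

*Total loss.* Let $i\le p$ be the largest index with $A_i\le V$, which exists because $A_0=0$. If $i=p$, then (10) gives the claim.

Otherwise $V<A_{i+1}$. By (10), the copy of the permanent stack in batch $i$ represents all epochs up to $i$ with loss $O(\varepsilon V)$. By (11), each later epoch is represented by its own active stack with loss $O(\varepsilon V)$. All batches with index at least $i$ satisfy (12). The loss of a union is at most the largest loss of its parts, so the total loss is $O(\varepsilon V)$.

*Size.* The permanent stack, active stack and archives have $O(\varepsilon^{-3/2})$ entries. By Lemma 3, the batches have at most

$$C\sum_{m=1}^L\Big(2^{-m/4}m^3\varepsilon^{-3/2}+m^2\varepsilon^{-1}\log^2(m^2/\varepsilon)\Big)=O\big(\varepsilon^{-3/2}+L^5\varepsilon^{-1}\big)=O(\varepsilon^{-3/2}).$$

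Batches are processed one at a time, so the working memory has the same order.

*Error bounds.* Let $\theta\in\hat{\mathcal C}_k(d)$. By (7), every stored $f$ is at most $d$ at $\theta$, and $V\le2C_1J_k(\theta)$. Hence $J_k(\theta)\le d+C\varepsilon J_k(\theta)$. The choice of $\varepsilon$ gives $J_k(\theta)\le(1+\eta)d$, which proves (1).

The sets $\hat{\mathcal C}_k(d)$ are compact and nested, and $\theta^*\in\hat{\mathcal C}_k(\bar d)$. Thus $\hat\theta_k$ exists and lies in $\mathcal C_k^\eta(\bar d)$. This proves (4), and both error bounds follow from Lemma 1. ∎

### C. Proof of Theorem 3

Work in a fixed world frame. Let $D=(1+\underline Z)/2$ and $0<\delta\le c\eta$. Call a vector $g$ *allowed* if $|1/\|g\|-D|\le(1-\underline Z)/4$.

Let $P(g)$ be a pose that looks at the origin from distance $1/\|g\|$, with its $X$ axis along $g$. If it records $(\delta y,0)$, a point $\delta u$ with $\|u\|\le C$ has reprojection error

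$$\delta\big(\max\{|g^Tu-y|,\ |\tilde g^Tu|\}+O(\delta)\big),\tag{13}$$

where $\tilde g\perp g$ and $\|\tilde g\|=\|g\|$. The two terms are called the first and second scaled errors. For small $c$, such points satisfy the depth bounds. Any finite sequence of poses can be joined by a smooth motion.

Each construction starts with $n$ fixed poses $P(g_i)$, whose measurements depend continuously on $h\in[0,\Delta]^n$, with $\Delta\le0.1$. For each $i$, a continuation independent of $h$ is specified. It ends with a camera at $-D\nu_i$, where $\nu_i=g_i/\|g_i\|$, which looks along $\nu_i$ and records $0$. The last depth of $\delta u$ is then $D+\delta\nu_i^Tu$.

The true features used below have $\|u\|\le C$ and $\bar d\le2\delta$. Their last line of sight is nearly perpendicular to that of frame $i$. By Lemma 1, every point of the final set $\mathcal C_k^\eta(\bar d)$ has $\|u\|\le C$, so (13) applies to all of them.

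It is shown below that no final estimate is correct both for data with $h_i=0$ and for data with $h_i=\Delta$. Such data must therefore lead to different states after the first $n$ frames. In particular, the $2^n$ vertices of the cube give distinct states.

If the state is continuous with values in $\mathbb R^M$ and $M<n$, the Borsuk–Ulam theorem gives two antipodal points on the boundary of the cube with equal states. These have $\{h_i,h_i'\}=\{0,\Delta\}$ for some $i$, a contradiction. Thus the stated property implies (b).

*Known case.* Let $\delta=\bar d$ and $\Delta=3\kappa^2\eta$. A packing of a spherical cap gives $n$ unit vectors with

$$1/\sqrt2\le\nu_i^T\nu_j\le1-3\Delta\qquad(i\ne j).$$

Frame $i$ has $g_i=\nu_i/D$ and records $(\delta h_i,0)$. The continuation consists of the last frame alone.

Consider $u=D\tau\nu_i$ with $|\tau|\le1+\Delta$. In frame $j\ne i$, its scaled errors are at most $(1+\Delta)(1-3\Delta)+\Delta$ and $(1+\Delta)/\sqrt2$. Both are at most $1-\Delta$, so the point fits that frame at level $\bar d$. Its error is exactly $\delta|\tau-h_i|$ in frame $i$ and zero in the last frame.

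For $h=0$, the point with $\tau=1+\Delta$ fits every frame except $i$, where its error exceeds $(1+\eta)\bar d$. A stack without a residual of frame $i$ therefore violates (1). This proves (a).

For general $h$, both points $\tau=h_i\pm1$ are admissible true features. Two candidates whose images in frame $i$ differ by at most $2\delta$ satisfy $|\nu_i^T(u-u')|\le2D+O(\delta)$. The last inverse depth is $1/D-\delta\nu_i^Tu/D^2+O(\delta^2)$, so

$$\mathcal E_k\le(\delta/D)(1+O(\delta)).$$

Write $\hat\chi_k=(1-\delta\hat\tau)/D$. Applying (2) to both admissible features gives

$$|\hat\tau-h_i|\le\kappa^2\eta+O(\delta)<\Delta/2 .$$

This cannot hold for both $h_i=0$ and $h_i=\Delta$.

*Unknown case.* Let $\Delta=10\eta$, and fix $g_0$ with $\|g_0\|=1/D$. Choose a constant $\varrho\le0.1$ such that every $g$ within $\varrho$ of $g_0$ is allowed and satisfies $\varrho\|g\|\le0.1$. The ball $\|u\|\le\varrho$ contains $n$ points with $\|u_i-u_j\|^2\ge6\Delta$ for $i\neq j$.

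Let $g_i=g_0+u_i$, and let frame $i$ record $(-\delta(1-\|u_i\|^2/2+h_i),\,0)$. Its signed first scaled error is

$$\Lambda_i(u)=\Pi(u)-\tfrac12\|u-u_i\|^2+h_i,\qquad\Pi(u)=1+g_0^Tu+\tfrac12\|u\|^2.$$

Write $\Pi_i=\Pi(u_i)\in[0.9,1.11]$. At $u_i$, all second scaled errors are at most $0.1$, and

$$\Lambda_i(u_i)=\Pi_i+h_i,\qquad0.8\le\Lambda_j(u_i)\le\Pi_i-2\Delta\quad(j\ne i).$$

For $h=0$, the origin is an admissible feature with $\bar d=2\delta$. At level $d=\delta(\Pi_i-\Delta)$, the point $\delta u_i$ fits every frame except $i$, where its error exceeds $(1+\eta)d$. This proves (a).

For (b), the continuation returns to $P(g_i)$, records $(\delta(g_i^Tu_i+\Pi_i),0)$, and then takes the last frame. Put $\tau=g_i^T(u-u_i)$. The first scaled errors of the two frames taken at $P(g_i)$ satisfy

$$\max\{|\Pi_i+h_i+\tau|,\ |\Pi_i-\tau|\}=\Pi_i+h_i/2+|\tau+h_i/2|.\tag{14}$$

At $u=u_i-h_ig_i/(2\|g_i\|^2)$, both equal $\Pi_i+h_i/2$. Every other scaled error changes by at most $\Delta$ from its value at $u_i$, and so is at most $\Pi_i$. This includes the last frame, whose scaled errors at $u_i$ are at most $0.1$. The point is therefore an admissible true feature with $\bar d=\delta(\Pi_i+h_i/2+O(\delta))$.

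By (13) and (14), every point of $\mathcal C_k^\eta(\bar d)$ satisfies

$$|\tau+h_i/2|\le1.2\eta+O(\delta)\le2\eta .$$

Thus $\tau\in[-2\eta,2\eta]$ if $h_i=0$, and $\tau\in[-7\eta,-3\eta]$ if $h_i=\Delta$. The last inverse depth is a strictly monotone function of $\tau$ that does not depend on $h$. No estimate can therefore satisfy (4) in both cases. ∎
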